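# A cubic precision threshold for computing a quasisubdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of function values needed to compute an $\varepsilon$-approximate quasisubdifferential of a continuous, essentially quasiconvex function of $n$ variables. The level set lies between two fixed concentric balls, and each value may be taken up to a distance $\delta$ from the point requested. Randomized finite differences are known to need only $O(n\log(n/\varepsilon))$ values when $\delta$ is below $\varepsilon^3$ by a factor polynomial in $n$. We prove that the exponent 3 cannot be lowered. If $\delta$ lies between $\varepsilon^3$ and $\varepsilon$, with margins polynomial in $n$ and $\log(1/\varepsilon)$, then the optimal number of values for randomized methods is
$$n\log(1/\varepsilon)+n^2\log(\delta/\varepsilon^3),$$
up to a factor $O(\log^2(n\log(1/\varepsilon)))$. The lower bound also holds for the reduction of weak separation to weak membership.

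**Key Words.** Quasiconvexity, quasisubdifferential, inexact evaluation, separation oracle, lower bound.

## 1 Introduction

Thach and Kojima (Ref. [9]) used quasisubdifferentials to turn a quasiconvex program into a variational inequality, which they proposed to solve by following a homotopy path. Their approach presupposes a way of computing quasisubdifferentials. They closed with the remark that, for a general function, this computation may itself require a quasiconvex minimization. They gave no lower bound.

A quasisubdifferential is a normalized supporting hyperplane of a level set. Computing it from function values is therefore a form of the reduction of separation to membership (Ref. [5]), and later work on that reduction seems to refute the remark. Lee, Sidford and Vempala [7] obtain a separating hyperplane from a nearly linear number of membership queries. Convex minimization, in contrast, needs a nearly quadratic number of values or membership queries, even when they are exact (Refs. [6,10,11]). The method of [7] has a price, however. With constant success probability, an oracle error $\delta$ becomes an error of order $\delta^{1/3}$ in the hyperplane, so two thirds of the digits are lost. The simplified method of van Apeldoorn, Gilyén, Gribling and de Wolf [1] has the same loss. They also prove that separation needs $\Omega(n)$ queries, and we know of no earlier superlinear lower bound for randomized separation. For normals to regular level sets, see Ref. [8].

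We show that the loss is unavoidable for any method with nearly linear cost. Roughly speaking, each digit in the first third costs $n$ evaluations, and each further digit costs $n^2$. Beyond the cube root of the oracle error, one quasisubdifferential thus has the quadratic cost of a whole convex minimization.

Section 2 describes the model and states the main theorem. Section 3 constructs the hard examples, Section 4 gives a method that nearly attains the lower bound, and Section 5 contains some final comments.

## 2 Approximate quasisubdifferentials and inexact evaluations

Throughout, $n\ge3$ and $0<\delta\le\varepsilon\le1/10$. We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, and $\log$ for the binary logarithm.

As in [9], a quasiconvex function $f$ is **essentially quasiconvex** if all its local minimizers in $\{y:f(y)<\sup f\}$ are global. We call $(f,x)$ **admissible** if $f:R^n\to R$ is continuous and essentially quasiconvex, $f(x)<\sup f$, and the open convex set $L=\{y:f(y)<f(x)\}$ satisfies
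$$\operatorname{int}B\subseteq L\subseteq4B. \tag{1}$$
Let $\gamma$ be the gauge of $L$. It is the support function of the polar $L^\circ\subseteq B$, it is 1-Lipschitz, and $|y|/4\le\gamma(y)\le|y|$. Since $x$ is not a local minimizer, $\gamma(x)=1$.

**Definition 2.1.** A vector $v$ is an **$\varepsilon$-quasisubdifferential** of $f$ at $x$ if $\langle v,x\rangle=1$ and $f(y)\ge f(x)$ whenever $\langle v,y\rangle\ge1+\varepsilon$.

For $\varepsilon=0$ these vectors form the set $\partial^Hf(x)$ of [9]. For an admissible pair the definition says that
$$\langle v,x\rangle=1,\qquad v\in(1+\varepsilon)L^\circ. \tag{2}$$
If $w$ is within $\varepsilon/10$ of $\partial^Hf(x)$, then $w/\langle w,x\rangle$ satisfies (2). Our lower bounds therefore also cover approximation in norm.

**Definition 2.2.** A **$\delta$-evaluation** of $f$ is a function $\tilde f$ such that $\tilde f(y)\in f(y+\delta B)$ for all $y$.

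A method receives $x$ and $f(x)$ and asks adaptively for values of $\tilde f$. Its arithmetic is exact, and its computation and randomness are unlimited. Let $N(n,\varepsilon,\delta)$ be the least $m$ such that some method using at most $m$ values finds an $\varepsilon$-quasisubdifferential with probability at least $2/3$, for every admissible pair and every $\delta$-evaluation.

**Theorem 2.1.** *Put $P=n\log(1/\varepsilon)$. There are absolute constants $c,C>0$ with the following properties.*

*(i) If $\delta\le c\,\varepsilon^3/n^3$, then*
$$c\,n\log(1/\varepsilon)\le N(n,\varepsilon,\delta)\le C\,n\log(n/\varepsilon).$$

*(ii) If $P^C\varepsilon^3\le\delta\le\varepsilon$, then*
$$N(n,\varepsilon,\delta)\ge c\left(n\log(1/\varepsilon)+n^2\log(\delta/\varepsilon^3)\right).$$

*(iii) If $P^C\varepsilon^3\le\delta\le P^{-C}\varepsilon$, then*
$$N(n,\varepsilon,\delta)\le C\left(n\log(1/\varepsilon)+n^2\log(\delta/\varepsilon^3)\log^2P\right).$$

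Assertion (i) is essentially known [1,7] and is included for comparison. For an illustration, let $\delta=\varepsilon^\beta$ with $\beta$ fixed, and let $\varepsilon\le n^{-C(\beta)}$ with $C(\beta)$ large. The cost has order $n\log(1/\varepsilon)$ when $\beta>3$. It has order $n^2\log(1/\varepsilon)$, up to the factor $\log^2P$, when $1<\beta<3$.

We first pass from functions to sets. Let $L$ be any open convex set satisfying (1), and let $x$ be a given point of its boundary. A **$\delta$-test** for $L$ is a function $\chi:R^n\to\{0,1\}$ such that
$$\chi(y)=1\Rightarrow\gamma(y)\le1+\delta,\qquad \chi(y)=0\Rightarrow\gamma(y)\ge1-\delta .$$
Define $S(n,\varepsilon,\delta)$ in the same way as $N$, for the problem of solving (2) by calls to a $\delta$-test.

**Lemma 2.1.** $S(n,\varepsilon,\delta/30)\le N(n,\varepsilon,\delta)\le S(n,\varepsilon,\delta)$.

**Proof.** The indicator of the inequality $\tilde f(y)<f(x)$ is a $\delta$-test. This gives the second inequality.

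For the first, put $\theta=\delta/30$, let $\chi$ be a $\theta$-test for $L$, and set
$$f(y)=\min\{6,\ \max\{|y|,\ 5+(\gamma(y)-1)/\theta\}\}.$$
This truncated convex function is essentially quasiconvex. Moreover $f(x)=5$ and $\{f<5\}=L$, so $(f,x)$ is admissible.

If $\chi(y)=1$, then $y'=(1-6\theta)y$ satisfies $\gamma(y')\le1-5\theta$, so $f(y')=|y'|$. If $\chi(y)=0$, then $y'=(1+8\theta/|y|)y$ satisfies $\gamma(y')\ge1+\theta$, so $f(y')=6$. In both cases $|y-y'|\le\delta$. Thus one test supplies one value of a $\delta$-evaluation. □

For $a>0$, a test at $y/a$ certifies $\gamma(y)\le(1+\delta)a$ or $\gamma(y)\ge(1-\delta)a$. Bisection on $[0,|y|]$ therefore shows that
$$O(\log(1/\delta))\ \text{tests determine }\gamma(y)\text{ within }2\delta|y|. \tag{3}$$

In the rest of the paper we put
$$\Gamma=\delta/\varepsilon^3,\qquad T=\lceil C_0\,n^3\log(n/\varepsilon)\rceil,$$
where $C_0$ is a sufficiently large absolute constant. Inequalities such as $10n\le T$, which hold once $C_0$ is large, will be used without comment.

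## 3 A quadratic lower bound

Let $k=\lfloor(n-1)/2\rfloor$.

**Theorem 3.1.** *(i) For every $\delta$, one has $S(n,\varepsilon,\delta)\ge(n-1)\log(1/(2\varepsilon))-1$.*

*(ii) If $T^{80}\varepsilon^3\le\delta\le\varepsilon$, then $S(n,\varepsilon,\delta)\ge(k^2/8)\log\Gamma$.*

Here is the idea of (ii). The boundary of $L$ contains a flat $k$-dimensional ridge through $x$, and any solution of (2) reveals the slope along this ridge. Across the ridge the curvature is about $1/\varepsilon$, which leaves room for random bumps that preserve convexity. The smallest bumps visible to a $\delta$-test have width about $\sqrt{\delta\varepsilon}$ and slope about $\sqrt{\delta/\varepsilon}$. When $\delta\gg\varepsilon^3$, they can mask a change of order $\varepsilon$ in the slope of the ridge. To defeat this, a method must align pairs of queries with $k$ independent directions of the ridge, and so it must learn $k^2$ parameters.

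Assume the hypothesis of (ii). It gives $\varepsilon\le T^{-40}$. Put $\rho=T^4\varepsilon$, and let $J$ be the least integer with $T^{-2J}\le\delta/\rho$. Then
$$1\le J<T,\qquad T^J\le T\sqrt{\rho/\delta}\le1/\varepsilon. \tag{4}$$

**Example 3.1.** For $y\in R^n$, let $p\in R^k$ consist of its first $k$ coordinates and $s\in R^k$ of the next $k$. Let $M$ be a $k\times k$ matrix with independent entries, uniform on $[-1/k,1/k]$. Thus $\|M\|\le1$. Put
$$z=z(y)=(p-Ms)/(8\rho).$$

For $1\le j\le J$ and $0\le i<T$, the $i$-th **grid of level $j$** consists of the open cubes
$$T^{-j}\left(q+(i/T)(1,\dots,1)+(0,1)^k\right),\qquad q\in Z^k.$$
Let $\mathcal Q$ be the family of those cubes, from all these grids, that meet $\{|z|\le4\}$. The **core** of a cube $Q$ of level $j=j(Q)$ consists of its points at distance at least $T^{-j-1}/2$ from its boundary. A product of one-dimensional cutoffs gives a $C^2$ function $b_Q:R^k\to[0,1]$ that equals 1 on the core, vanishes outside $Q$, and satisfies $\|\nabla^2b_Q\|=O(kT^{2j+2})$.

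Let $Y$ be the set of points of norm less than 4 in the lattice $(\delta/n)Z^n$. Consider a random vector
$$\xi=\left(\xi',\ (\xi_Q)_{Q\in\mathcal Q},\ (\xi_y)_{y\in Y}\right),\qquad\xi'\in R^k,$$
independent of $M$, whose coordinates are independent with density $e^{-|t|}/2$. Define
$$\eta=T^{-2}\xi',\qquad F(z)=\sum_{Q\in\mathcal Q}T^{-2j(Q)-7}\,\xi_Q\,b_Q(z),$$
$$A(y)=\sqrt{1+|z|^2}-1+F(z)-F(0)+\langle\eta,s\rangle,$$
$$G(y)=y_n-2+\rho\max\{A(y),\ 2|z|-2\}.$$
Our set and point are
$$L=\{y:|y|<4,\ G(y)<0\},\qquad x=2e_n.$$

To define the test, put
$$W(y)=A(y)+T^{-2J-1}\xi_y\qquad(y\in Y).$$
Round a query $y$, by a fixed rule, to a nearest point $\bar y$ of $(\delta/n)Z^n$. Set $\chi(y)=1$ exactly when both of the following hold:

(a) $\bar y\in Y$ and $\bar y_n+\rho(2|z(\bar y)|-2)<2$;

(b) either $|z(\bar y)|>4$ or $\bar y_n+\rho W(\bar y)<2$.

The number of coordinates of $\xi$ is at most $k+JT(10T^J)^k+(9n/\delta)^n$. By (4), its logarithm is $O(n\log(n/\varepsilon))$, with a constant independent of $C_0$. A union bound gives
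$$\Pr(\|\xi\|_\infty\le T)\ge0.99. \tag{5}$$

The analysis of the example rests on three lemmas.

**Lemma 3.1.** *Suppose $\|\xi\|_\infty\le T$. Then $L$ is an open convex set satisfying (1), $x$ is on its boundary, and $\chi$ is a $\delta$-test for $L$. If $v$ solves (2) and $v_p,v_s\in R^k$ are its first two blocks, then*
$$\left|\eta-(2/\rho)(M^{\top}v_p+v_s)\right|\le2T^{-4}. \tag{6}$$

**Proof.** A point lies in at most $JT$ cubes. Hence
$$|F|\le JT^{-7}\le1/2,\qquad\|\nabla^2F\|=O(JkT^{-3})\le26^{-3/2},\qquad|\eta|\le1/4.$$
The function $F$ vanishes outside $\{|z|\le5\}$. On that ball the Hessian of $\sqrt{1+|z|^2}$ is at least $26^{-3/2}I$. So $A$ and $G$ are convex.

For $|y|\le4$ we have $A(y)\le|z|+2$. Thus the second term attains the maximum in $G$ whenever $|z|\ge4$. If $|y|<1$, then $|z|\le1/(4\rho)$ and $G(y)<-1+\rho(2|z|+2)<0$. This proves (1). Also $G(te_n)=t-2$, so $x$ is a boundary point and $G(0)=-2$.

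On $Y$ we have $\rho|W-A|\le\rho T^{-2J}\le\delta$. If $\chi(y)=1$, it follows that $G(\bar y)<\delta$, and convexity gives $\bar y/(1+\delta/2)\in L$. If $\gamma(\bar y)<1-\delta/2$, then $\bar y\in Y$ and convexity gives $G(\bar y)<-\delta$, so $\chi(y)=1$. Since $|y-\bar y|\le\delta/2$, the function $\chi$ is a $\delta$-test.

Finally, let $|s|\le1$. Take $p=Ms$ and $y_n=2-\rho\langle\eta,s\rangle$, and set the remaining coordinate, if there is one, to zero. The resulting point has $|y|<4$ and $G(y)=0$, so it lies in the closure of $L$. Condition (2) gives $v_n=1/2$ and
$$\langle M^\top v_p+v_s-\rho\eta/2,\ s\rangle\le\varepsilon .$$
Maximizing over $s$ yields (6). □

Now fix a deterministic method that makes at most
$$m=\lfloor(k^2/8)\log\Gamma\rfloor$$
tests. Since $\Gamma\le\varepsilon^{-2}$, we have $(m+1)k<T$. The method is a binary tree with at most $2^m$ leaves. Each leaf $\tau$ specifies the queries, their answers and the output.

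Given $\tau$ and $M$, take the origin together with the rounded queries of $\tau$ that lie in $Y$ and satisfy $|z|\le4$. List these points without repetition as $y^0=0,y^1,\dots,y^\mu$, and write $p^a,s^a,z^a$ for the vectors associated with $y^a$. Whether the method reaches $\tau$ depends on $\xi$ only through $W(y^0),\dots,W(y^\mu)$.

We call a unit vector $\zeta\in R^k$ **unexplored** for $(\tau,M)$ if
$$|\langle\zeta,s^a-s^b\rangle|\le T^{-J-10}\left(|z^a-z^b|+T^{-J}\right)\qquad\forall a,b. \tag{7}$$

The next proof uses the familiar device of diagonally shifted grids (see Ref. [3]).

**Lemma 3.2.** *If $\zeta$ is unexplored for $(\tau,M)$, then there is a vector $\Delta$ with $\|\Delta\|_1\le1$ and the following property. For all $\xi$ and all real $t$, replacing $\xi$ by $\xi+t\Delta$ adds $10tT^{-3}\zeta$ to $\eta$ and leaves every $W(y^a)$ unchanged.*

**Proof.** Fix a level $j$. A real number is at distance less than $1/(2T)$ from $i/T+Z$ for at most one $i\in\{0,\dots,T-1\}$. The vectors $T^jz^a$ have fewer than $T$ coordinates in total. We can therefore choose a grid of level $j$ in which every $z^a$ lies in a core.

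Let $\pi_j(a)$ be the least index $b$ for which $z^b$ and $z^a$ lie in the same cube of this grid, and put $\pi_0(a)=0$. For $j\ge2$, distinct cores of the chosen grid of level $j-1$ are at least $T^{-j}$ apart in the maximum norm. Two points of one cube of level $j$ are closer than this. Hence $\pi_j(a)$ and $\pi_{j-1}(a)$ both depend only on the chosen cube of level $j$ that contains $z^a$.

Put $\ell_a=10T^{-3}\langle\zeta,s^a\rangle$ and define
$$\Delta'=10T^{-1}\zeta,\qquad \Delta_{y^a}=-T^{2J+1}\left(\ell_a-\ell_{\pi_J(a)}\right),$$
$$\Delta_Q=-T^{2j+7}\left(\ell_{\pi_j(a)}-\ell_{\pi_{j-1}(a)}\right),$$
where $Q$ is the chosen cube of level $j$ containing $z^a$. All other coordinates of $\Delta$ are zero.

Since $\ell_0=0$, adding $\Delta$ changes $F(z^a)$ by a telescoping sum equal to $-\ell_{\pi_J(a)}$. In particular $F(0)$ does not change. The change in $W(y^a)$ is
$$-\ell_{\pi_J(a)}+\ell_a-\left(\ell_a-\ell_{\pi_J(a)}\right)=0.$$
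As $W(y^a)$ is affine in $\xi$, the same holds for $t\Delta$.

It remains to bound $\Delta$. The points $z^{\pi_j(a)}$ and $z^{\pi_{j-1}(a)}$ lie in one cube of level $j-1$, or in $\{|z|\le4\}$ when $j=1$. Their distance plus $T^{-J}$ is thus at most $T^{2-j}$. By (7),
$$|\Delta_Q|\le T^{2j+7}\,T^{-2}\,T^{-J-10}\,T^{2-j}\le T^{-3}.$$
In the same way $|\Delta_{y^a}|\le T^{2J+1}T^{-2}T^{-J-10}T^{1-J}\le T^{-3}$. Therefore
$$\|\Delta\|_1\le(m+1)(J+1)T^{-3}+10\sqrt k/T\le1.\qquad\square$$

**Lemma 3.3.** *With probability at least $0.99$ over $M$, every leaf has an unexplored vector.*

**Proof.** Suppose $(\tau,M)$ has none. The vectors
$$w_{ab}=\frac{s^a-s^b}{|z^a-z^b|+T^{-J}}$$
form a symmetric set whose support function exceeds $T^{-J-10}$ on the unit sphere. Their convex hull therefore contains the ball of radius $T^{-J-10}$ about the origin.

Choose $k$ of them with the largest absolute determinant. By Cramer's rule, every $w_{ab}$ is a combination of these with coefficients in $[-1,1]$. So every unit vector is such a combination with coefficients of modulus at most $T^{J+10}$.

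Let $M_0$ be the matrix with $M_0(s^a-s^b)=p^a-p^b$ for the $k$ chosen pairs. For those pairs $|(M_0-M)w_{ab}|\le8\rho$. Using (4), we obtain
$$\|M-M_0\|\le8k\rho T^{J+10}\le8kT^{11}\rho^{3/2}\delta^{-1/2}=8kT^{17}\Gamma^{-1/2}. \tag{8}$$

The matrix $M_0$ is determined by a leaf and by $k$ pairs taken from its rounded queries and the origin. It thus belongs to a list of at most $2^mT^{2k}$ matrices, and this list does not depend on $M$. For a fixed $M_0$, inequality (8) confines each entry of $M$ to an interval of probability at most $T^{18}\Gamma^{-1/2}$. The probability that some leaf has no unexplored vector is consequently at most
$$2^m\left(T^{20}\Gamma^{-1/2}\right)^{k^2}\le\Gamma^{k^2/8}\,\Gamma^{-k^2/4}\le0.01.\qquad\square$$

**The proof of Theorem 3.1.**

(i) This is a counting argument, as in [1]. Write $y=(y',y_n)$, take $a$ uniform in the unit ball of $R^{n-1}$, and put
$$L=\{y:|y|<4,\ y_n+\langle a,y'\rangle<2\},\qquad x=2e_n.$$
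Use exact tests. Applying (2) at the points $(y',2-\langle a,y'\rangle)$ with $|y'|\le1$ gives $|a-2v'|\le2\varepsilon$. A tree of depth $d$ therefore succeeds with probability at most $2^d(2\varepsilon)^{n-1}$. Averaging over the random choices of a method proves (i).

(ii) Consider the deterministic method fixed above, and fix a matrix $M$ with the property in Lemma 3.3. Let $E_\tau$ be the set of all $\xi$ that lead to the leaf $\tau$. Let $H_\tau\subseteq E_\tau$ be the subset on which the output of $\tau$ satisfies (6).

Take $\Delta$ from Lemma 3.2. The ten sets
$$H_\tau+(i/10)\Delta,\qquad i=0,\dots,9,$$
lie in $E_\tau$. They are disjoint, because each step moves $\eta$ by $T^{-3}\zeta$, whereas (6) confines $\eta$ to a ball of diameter $4T^{-4}$.

A translation of $\ell_1$-norm at most 1 changes the density of $\xi$ by a factor at most $e$. (This property of the Laplace distribution is the one used in differential privacy [4].) Hence $\Pr(H_\tau)\le0.3\Pr(E_\tau)$. Summing over the leaves and using Lemma 3.3, we find that the output satisfies (6) with probability at most $0.31$.

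By averaging, the same bound holds for every randomized method with at most $m$ tests. A method that solves (2) with probability $2/3$ on all instances would satisfy (6) with probability at least $0.66$, by (5) and Lemma 3.1. Therefore $S(n,\varepsilon,\delta)\ge m+1$. □

The bound carries over to the weak oracles of [5,7]. A $\delta$-test is a weak membership oracle with tolerance $5\delta$. Weak separation of $(1+\varepsilon/10)x$ with tolerance $\varepsilon'=\varepsilon/100$ must return a unit vector $w$ with
$$(1-\varepsilon')\sup_{y\in L}\langle w,y\rangle\le(1+\varepsilon/10)\langle w,x\rangle+\varepsilon'.$$
The supremum is at least 1, so $w/\langle w,x\rangle$ solves (2).

The difficulty also persists for ordinary subgradients and additive errors.

**Corollary 3.1.** *Let $P^C\varepsilon^3\le\delta\le\varepsilon$, with $C$ a sufficiently large absolute constant. Suppose a randomized method finds, with probability at least $2/3$, an $\varepsilon$-subgradient at a given point of any 2-Lipschitz convex function on $R^n$, from values with arbitrary additive errors of size at most $\delta$. Then in the worst case it uses*
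$$\Omega\left(n^2\log(\delta/\varepsilon^3)/\log(1/\varepsilon)\right)$$
*values.*

**Proof.** Given $L$ and $x$, put $f(y)=\max\{\gamma(y),2|y|-7\}$. For $|y|\ge7$ its value is $2|y|-7$. Elsewhere, by (3), it can be computed within $\delta$ from $O(\log(1/\varepsilon))$ calls to a $(\delta/14)$-test.

We have $f(0)=0$, $f(x)=1$ and $f\le1$ on $L$. So an $\varepsilon$-subgradient $w$ at $x$ satisfies $\langle w,x\rangle\ge1-\varepsilon$, and $\langle w,y\rangle\le\langle w,x\rangle+\varepsilon$ on $L$. Hence $w/\langle w,x\rangle$ solves (2) with $2\varepsilon$ in place of $\varepsilon$. Now apply Theorem 3.1 to $S(n,2\varepsilon,\delta/14)$. □

## 4 A nearly optimal method

**Theorem 4.1.** *(i) If $\delta\le c\,\varepsilon^3/n^3$, with $c$ a sufficiently small absolute constant, then $S(n,\varepsilon,\delta)=O(n\log(n/\varepsilon))$.*

*(ii) If $\varepsilon^3\le\delta\le T^{-24}\varepsilon$, then*
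$$S(n,\varepsilon,\delta)=O\left(n\log(1/\varepsilon)+n^2\log(T\Gamma)\log^2T\right).$$

The method first encloses a small cap of $L^\circ$ by finite differences. It then refines the enclosure until it can name a point close to the cap. The first step is due to [7], and the following lemma is a variant of Lemmas 10–12 of [1].

**Lemma 4.1.** *Let $K\subseteq B$ be a nonempty compact convex set with support function $h$. Let $\alpha,\sigma>0$ and $0<p<1$, and let $u'$ be uniform in $u+[-\alpha,\alpha]^n$. Let $g$ be the vector of central difference quotients of $h$ at $u'$ with step $r=\sqrt{p\alpha\sigma}$, computed from $2n$ values with errors at most $\sigma$. With probability at least $1-p$, whatever the errors,*
$$v\in K,\quad\langle v,u'\rangle\ge h(u')-3\sigma\quad\Rightarrow\quad|v-g|\le5n\sqrt{\sigma/(p\alpha)}.$$

**Proof.** Put $D_i=h(u'+re_i)+h(u'-re_i)-2h(u')\ge0$. For a 1-Lipschitz convex function on a line, this second difference has integral at most $2r^2$. So the mean of $D_i$ is at most $r^2/\alpha=p\sigma$. By Markov's inequality, $\sum_iD_i\le n\sigma$ with probability at least $1-p$.

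For $v$ as in the statement, $h(u'\pm re_i)\ge h(u')-3\sigma\pm rv_i$. Hence $r|v_i-g_i|\le D_i/2+4\sigma$. Summing over $i$ proves the lemma. □

Let $\sigma$ be a parameter with $10\delta\le\sigma\le\varepsilon/150$. Apply the lemma to $L^\circ$ with $u=x$, $\alpha=\varepsilon/(50n)$ and $p=1/6$, and call the random point $x'$. All points involved have norm at most 5, so (3) provides the values at a total cost of $O(n\log(1/\delta))$ tests. One more use of (3) gives a number $\theta$ with
$$\sigma\le\gamma(x')-\theta\le3\sigma.$$
Define
$$V_0=\{v\in L^\circ:\langle v,x'\rangle\ge\theta\},\qquad V=V_0+(\varepsilon/50)B.$$
The set $V_0$ is nonempty, and with probability at least $5/6$,
$$V_0\subseteq g+RB,\qquad R=90\,n^{3/2}\sqrt{\sigma/\varepsilon}. \tag{9}$$

Since $|x-x'|\le\varepsilon/50$, every $w\in V$ satisfies
$$\langle w,x\rangle\ge1-7\varepsilon/50,\qquad\langle w,y\rangle\le1+4\varepsilon/50\quad\forall y\in L.$$
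Thus $w/\langle w,x\rangle$ solves (2), and it is enough to find a point of $V$.

**Lemma 4.2.** *Let $\sigma=T^{23}\delta\le\varepsilon/150$. Suppose we are given $u\in R^n$ and $a\in R$ with $|\langle v,u\rangle-a|\le2$ on $V$. Then $O(\log^2T)$ tests determine the support function of $V$ at $u$ within $T^{-21}$.*

**Proof.** Since $V$ contains a ball of radius $\varepsilon/50$, we have $|u|\le100/\varepsilon\le1/\sigma$. The support functions of $V$ and $V_0$ differ by the known amount $\varepsilon|u|/50$.

Choose $v_0\in L^\circ$ with $\langle v_0,x'\rangle=\gamma(x')>\theta$. Lagrange duality gives
$$\max_{v\in V_0}\langle v,u\rangle=\min_{t\ge0}q(t),\qquad q(t)=\gamma(u+tx'/\sigma)-t\theta/\sigma .$$
The function $q$ is convex and satisfies
$$q(t)\ge\langle v_0,u\rangle+t\ge a-2+t,\qquad q(t')\le q(t)+3(t'-t)\quad(t'\ge t). \tag{10}$$
Its minimum is at most $a+2$. So it has a minimizer $t^*\in[0,4]$, and $q\le a+14$ on $[t^*,4]$.

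Put $\nu=42T^{-23}$. For $t\in[0,4]$ the vector $y=u+tx'/\sigma$ has norm at most $21/\sigma$. One test compares $\gamma(y)$ with any number in $(0,|y|)$ up to an error $\nu/2$, and other comparisons need no test. Bisection on $[a-2,a+15]$ therefore estimates $\min\{q(t),a+15\}$ within $\nu$ by $O(\log T)$ tests.

Now run a ternary search on $[0,4]$, estimating at the two trisection points of the current interval.

- If the left estimate exceeds $a+14.5$, then the left point precedes $t^*$. Discard the left third. The minimum over the interval does not change.
- Otherwise discard the outer third next to the larger estimate. The point with the smaller estimate is unaffected by the truncation, so its value exceeds that of the other point by at most $2\nu$. By convexity, the minimum over the interval increases by at most $2\nu$.

After $O(\log T)$ steps the interval has length at most $\nu$. By (10), the estimate at its right endpoint is within $O(\nu\log T)\le T^{-21}$ of $\min q$. □

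The last lemma uses a determinant-doubling argument of the kind used for barycentric spanners in Ref. [2].

**Lemma 4.3.** *Let a compact convex set $K$ contain a ball of radius $r_0$ and lie in a given ball of radius $R_0\le2^Tr_0$. Suppose a procedure returns its support function at $u$ within $T^{-21}$ whenever it is given an interval of length 4 containing $\{\langle v,u\rangle:v\in K\}$. Then $O(n^2\log(TR_0/r_0))$ calls suffice to find a point of $K$ with probability at least $5/6$.*

**Proof.** We work in rounds. Each round starts with an ellipsoid containing $K$, and we choose affine coordinates in which this ellipsoid is $B$. In these coordinates the procedure supplies the support function $h(u)$ for all $|u|\le2$. Put
$$w(u)=h(u)+h(-u),\qquad\omega=\min_{|u|=1}w(u).$$

For a unit vector $u$, apply Lemma 4.1 with error $T^{-21}$, $\alpha=T^{-6}$ and $p=T^{-3}$. Compare its output $g(u)$ with a maximizer of $\langle\cdot,u'\rangle$ on $K$. Except with probability $T^{-3}$, we obtain
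$$g(u)\in K+T^{-5}B,\qquad\langle g(u),u\rangle\ge h(u)-2T^{-5}. \tag{11}$$
Assume for now that (11) holds at every use.

*One round.* Start with $\Sigma=T^{-6}I$. Take an orthonormal eigenbasis $u_i$ of $\Sigma$, with eigenvalues $\lambda_i^2$ and $\lambda_i>0$, and estimate all the values $h(\pm u_i)$. If some estimated width $w(u_i)$ exceeds $2\lambda_i$, compute $d=g(u_i)-g(-u_i)$, replace $\Sigma$ by $\Sigma+dd^\top$, and repeat. Otherwise end the round.

Since $\lambda_i\ge T^{-3}$, (11) gives $\langle d,u_i\rangle\ge\lambda_i$. Each update thus at least doubles $\det\Sigma$. Also $|d|\le3$, so after $\mu$ updates
$$2^\mu\le(1+9\mu T^6)^n.$$
Hence $\mu<T$ and $\mu=O(n\log T)$. A round uses $O(n^2\log T)$ calls.

At its end, the estimates give a point $c$ with $|\langle v-c,u_i\rangle|\le2\lambda_i$ for all $v\in K$ and all $i$. So $K\subseteq c+2\sqrt n\,\Sigma^{1/2}B$, and we take this ellipsoid for the next round. This inclusion and the bound $|\langle d,u\rangle|\le w(u)+2T^{-5}|u|$ give
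$$\frac{w(u)}{4\sqrt n}\le\langle u,\Sigma u\rangle^{1/2}\le\sqrt T\,w(u)+2T^{-3}|u|. \tag{12}$$

*Progress.* By (12), the least width $\omega'$ in the new coordinates satisfies
$$\frac1{\omega'}=\max_{u\ne0}\frac{2\sqrt n\,\langle u,\Sigma u\rangle^{1/2}}{w(u)}\le T+\frac{T^{-2}}{\omega}.$$
Initially $1/\omega\le R_0/r_0$. After $\lceil\log(R_0/r_0)/\log T\rceil$ rounds we therefore have $\omega\ge1/(2T)$.

*The output.* Perform one more round, and return the mean $\bar g$ of the $2\mu$ points $g(\pm u_i)$ computed in it. Let $u$ be any unit vector. By (12), $\langle u,\Sigma u\rangle\ge4T^{-6}$. Hence $\mu\ge1$, and some update has $|\langle d,u\rangle|\ge T^{-7/2}$.

All $2\mu$ points have inner product at most $h(u)+T^{-5}$ with $u$, and one of them falls short of this bound by at least $T^{-7/2}$. Consequently
$$\langle\bar g,u\rangle\le h(u)+T^{-5}-T^{-7/2}/(2T)\le h(u).$$
As $u$ is arbitrary, $\bar g\in K$.

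There are at most $T$ rounds, with at most $2T$ uses of (11) in each. The probability of any failure is at most $2/T\le1/6$. We stop the method if it exceeds the stated number of calls, which can happen only after a failure. □

**The proof of Theorem 4.1.**

(i) A test remains valid when its tolerance is increased, so we may assume $\delta=c\,\varepsilon^3/n^3$. Take $\sigma=10\delta$. For small $c$ we have $R\le\varepsilon/50$, and (9) gives $g\in V$.

(ii) Take $\sigma=T^{23}\delta$. Obtaining (9) costs $O(n\log(1/\varepsilon))$ tests. Apply Lemma 4.3 to $V$ with the procedure of Lemma 4.2, $r_0=\varepsilon/50$ and $R_0=R+r_0$. Here
$$R_0/r_0\le T^{13}\sqrt\Gamma\le2^T.$$
This costs $O(n^2\log(T\Gamma)\log^2T)$ further tests. The total probability of failure is at most $1/3$. □

**The proof of Theorem 2.1.**

We have $k\ge n/4$, and $T$ is bounded by a fixed power of $P$. For large $C$, the condition $\Gamma\ge P^C$ thus implies $\Gamma/30\ge T^{80}$, and the condition $\delta\le P^{-C}\varepsilon$ implies $\delta\le T^{-24}\varepsilon$. All three assertions now follow from Lemma 2.1 and Theorems 3.1 and 4.1. □

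## 5 Conclusions

Whether a quasisubdifferential is as costly as a minimization depends on the precision of the function values. Up to factors polynomial in $n$ and $\log(1/\varepsilon)$, the cost changes from nearly linear to quadratic at $\delta=\varepsilon^3$. The lower bound applies already to the starting point of the homotopy in [9]. At $t=0$ the solution set of that inclusion is $x_0+\partial^Hf(x_0)$, so approximating one solution means approximating a quasisubdifferential.

The examples have curvature of order $1/\varepsilon$, up to polynomial factors, and the threshold is not claimed for uniformly smooth level sets. We have not optimized the exponent $C$, which is large. Two questions remain: whether the factor $\log^2P$ in the upper bound can be removed, and how the location of the threshold depends exactly on $n$.

## References

[1] van Apeldoorn J., Gilyén A., Gribling S., and de Wolf R., (2020) **Convex optimization using quantum oracles,** Quantum 4, 220; arXiv:1809.00643.

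[2] Awerbuch B., and Kleinberg R., (2008) **Online linear optimization and adaptive routing,** J. Comput. System Sci. 74, 97-114.

[3] Chan T.M., (1998) **Approximate nearest neighbor queries revisited,** Discrete Comput. Geom. 20, 359-373.

[4] Dwork C., McSherry F., Nissim K., and Smith A., (2006) **Calibrating noise to sensitivity in private data analysis,** Lecture Notes in Computer Science 3876, Springer-Verlag, 265-284.

[5] Grötschel M., Lovász L., and Schrijver A., (1988) **Geometric algorithms and combinatorial optimization,** Springer-Verlag, Berlin.

[6] Kerger P., (2026) **Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values,** arXiv:2607.13335.

[7] Lee Y.T., Sidford A., and Vempala S.S., (2018) **Efficient convex optimization with membership oracles,** Proc. 31st Conference on Learning Theory; arXiv:1706.07357.

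[8] Scheinberg K., and Xiong Z., (2026) **Function-free optimization via comparison oracles,** arXiv:2604.26867.

[9] Thach P.T., and Kojima M., (1994) **A generalized convexity and a homotopy approach to a quasiconvex minimization,** RIMS Kôkyûroku 861, 77-94.

[10] Vempala S.S., (2026) **A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model,** arXiv:2609.30215.

[11] Zhang H., Zhang C., Qi Z., and Lin Z., (2026) **Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization,** arXiv:2607.16558.
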